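\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\calU}{{\cal U}}
\newcommand{\calC}{{\cal C}}
\newcommand{\er}{\epsilon_{\rm r}}
\newcommand{\es}{\epsilon_{\rm s}}
\newcommand{\qe}{q_{\rm e}}
\newcommand{\qd}{q_{\rm d}}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\rlz}{\rho_{\rm LZ}}

\begin{document}
\title{A Short Proof of the Converse for Individual Source Sequences over the Degraded Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav bounded the bandwidth expansion factor of a reliable and secure finite--state system for the degraded wiretap channel from below, in terms of the Lempel--Ziv complexity of the source sequence. We give a short, self--contained proof of this theorem under its original hypotheses, including the implicit and necessary one that the allowed symbol error probability is at most $1-1/\alpha$, where $\alpha$ is the size of the source alphabet. The proof feeds the system with a uniformly distributed source and then counts phrases. It gives a stronger bound, with $\log\alpha$ in place of the complexity and with no redundancy term, and it also covers decoder side information. The original reliability constraint refers to all inputs and all states. We show that the original inequality remains true when reliability is required only on the given sequence, provided that the sequence is long enough relative to the size of the machines and that the security constraint holds at its length.
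\end{abstract}

\section{Introduction}

Wyner \cite{Wyner75} showed that a wiretapper who observes a degraded version of the legitimate receiver's signal can be kept ignorant of the message, without a key, at all rates below the secrecy capacity $\Cs$. Csisz\'ar and K\"orner \cite{CK78} removed the degradedness assumption, and later work introduced security criteria that do not depend on a message distribution \cite{BTV12}. See \cite{BB11} for a textbook account.

In a separate line of research, Ziv \cite{Ziv78} and Ziv and Lempel \cite{ZL78} replaced the random source by an individual sequence, processed by finite--state machines. The role of the entropy is then played by the Lempel--Ziv (LZ) complexity $\rlz$. Secret--key encryption in this framework is studied in \cite{M13,M24,M25}.

Merhav \cite{M21} joined the two lines. His main result \cite[Theorem 1]{M21} says that a reliable and secure finite--state system needs essentially at least $\rlz(u^n)/\Cs$ channel uses per source symbol. His proof, the only one known to us, has three parts. It constructs a joint empirical distribution of source blocks, channel blocks and states. It analyzes this distribution by means of Wyner's function $\Gamma$, whose concavity and monotonicity are quoted from \cite{Wyner75}. It then passes from block entropy to LZ complexity by an inequality quoted from \cite{M13}. Empirical block entropies are also the vehicle of the related recent converses in \cite{M26}.

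The proof given here needs none of these parts. Its starting point is that both constraints of \cite{M21} refer to all inputs, so we may test the system on any source we like, for as long as we like. We choose the uniform source. The standard wiretap converse then gives the bound with $\log\alpha$ in place of $\rlz(u^n)$, where $\alpha$ is the alphabet size, and a geometric series shows that $\rlz(u^n)$ exceeds $\log\alpha$ by no more than the redundancy term of \cite{M21}. As in any such use of Fano's inequality, the allowed error probability must be at most $1-1/\alpha$.

One may wonder whether this simplicity is due only to the strong reliability constraint. We therefore also treat systems that are reliable just on the given sequence, and secure at its length. The same steps apply, with a source obtained by redrawing the phrases of that sequence. The redundancy term then depends on the number of encoder states, as it must, but for machines of a fixed size it is eventually smaller than that of \cite{M21}.

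The tools are classical. Inequality (\ref{wiretap}) below is the usual converse for the degraded wiretap channel \cite{Wyner75,BB11}. The phrase counts are explicit versions of the bound of Lempel and Ziv \cite{LZ76} and of Ziv's inequality \cite[Section 13.5]{CT06}, obtained from a Kraft--type sum in the spirit of \cite{ZL78}. The idea of exchanging phrases that have the same length and the same initial and final states is Ziv's; see the account of his unpublished memorandum in \cite{M24}. Paying for the decoder state by its entropy is taken from \cite{M21}. Our contribution is the reduction of the theorem to these tools through the choice of a test source.

Section \ref{setting} describes the model, Section \ref{results} states and discusses the results, and Section \ref{si} adds side information. The proofs are in Section \ref{proofs}. The entire proof of Merhav's theorem is Subsection \ref{proof1}.

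\section{Notation, Definitions, and Problem Setting}
\label{setting}

\subsection{Notation}

We write $x^n=(x_1,\ldots,x_n)$ and use capital letters for random symbols. All alphabets are finite, and logarithms are to the base 2. The source alphabet $\calU$ has size $\alpha\ge2$. With $h_2$ denoting the binary entropy function, let
\[
\Delta(p)=h_2(p)+p\log(\alpha-1).
\]
This function is non--negative and strictly concave on $[0,1]$. It increases up to $p=1-1/\alpha$, where it attains its maximum, $\log\alpha$.

\subsection{Definitions and Problem Setting}

The model is that of \cite{M21}. The source sequence is cut into \emph{chunks} $\tilde u_0,\tilde u_1,\ldots$ of $k$ symbols. An encoder with $\qe$ states maps each chunk, using fresh randomness, to $m$ channel input symbols:
\[
\tilde X_i\sim P(\,\cdot\,|\tilde u_i,s_i^{\rm e}),\qquad s_{i+1}^{\rm e}=h(\tilde u_i,s_i^{\rm e}).
\]
The bandwidth expansion factor is $\lambda=m/k$. The channel is memoryless, with transition probabilities $Q_{\rm M}(y|x)Q_{\rm W}(z|y)$. The wiretapper observes the symbols $Z_1,Z_2,\ldots$. A decoder with $\qd$ states reads the symbols $Y_1,Y_2,\ldots$ in groups $\tilde Y_i$ of $m$, and produces the reconstruction $V_1,V_2,\ldots$ in chunks $\tilde V_i\in\calU^k$:
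\[
\tilde V_i=f(\tilde Y_i,S_i^{\rm d}),\qquad S_{i+1}^{\rm d}=g(\tilde Y_i,S_i^{\rm d}).
\]
Both machines have fixed initial states, and all source lengths are multiples of $k$. Given $\er$ and $\es$, there are two constraints.

\begin{enumerate}
\item \emph{Reliability.} For every input chunk $u^k\in\calU^k$, and from every pair of encoder and decoder states,
\begin{equation}
\label{rel}
\frac1k\sum_{i=1}^k\Pr\{V_i\ne u_i\}\le\er.
\end{equation}
\item \emph{Security.} For all sufficiently large $t$,
\begin{equation}
\label{sec}
\max_\mu I_\mu(U^t;Z^{\lambda t})\le t\es,
\end{equation}
where $\mu$ ranges over all distributions of $U^t$.
\end{enumerate}
We assume throughout that $\er\le1-1/\alpha$, the error probability of a blind guess. This is implicit in \cite{M21}, and comment 3 below shows that it is necessary.

\section{Results}
\label{results}

The secrecy capacity is $\Cs=\max_{P_X}I(X;Y|Z)$. The incremental parsing of $u^n$ cuts it from left to right, each phrase being the shortest string that is not yet a phrase; the last phrase may be a repetition. If there are $c$ phrases, the LZ complexity is
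\[
\rlz(u^n)=\frac{c\log c}{n}.
\]
We will use only that the phrases are non--empty and that the first $c-1$ of them are distinct.

Let $n\ge2$. The redundancy term of \cite{M21} is
\begin{equation}
\label{zeta}
\zeta_n(\qd,k)=\min_{\ell\,|\,(n/k)}\left[\frac{\log\qd+1}{k\ell}+\frac{2k\ell(\log\alpha+1)^2}{(1-\epsilon_n)\log n}+\frac{2k\ell\alpha^{2k\ell}\log\alpha}{n}\right],
\end{equation}
where $\epsilon_n\to0$. Our results hold for any choice of $\epsilon_n\in(-1,1)$, including $\epsilon_n=0$. We also define
\[
\delta_n(r)=\min_{K=1,2,\ldots}\left[\frac1K+\frac{(\log\alpha+3)\log(2Kr)}{\log n}\right].
\]

\begin{theorem}
\label{thm1}
Suppose that a system as in Section \ref{setting} satisfies (\ref{rel}) and (\ref{sec}), with $\er\le1-1/\alpha$. Then
\begin{equation}
\label{strong}
\lambda\Cs\ge\log\alpha-\Delta(\er)-\es.
\end{equation}
Moreover, every $u^n\in\calU^n$ satisfies
\begin{equation}
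\label{lzbound}
\rlz(u^n)\le\log\alpha+\delta_n(1)\le\log\alpha+\zeta_n(\qd,k).
\end{equation}
Consequently,
\begin{equation}
\label{merhav}
\lambda\Cs\ge\rlz(u^n)-\Delta(\er)-\es-\zeta_n(\qd,k).
\end{equation}
\end{theorem}

Inequality (\ref{merhav}), divided by $\Cs$, is Theorem 1 of \cite{M21}.

\medskip\noindent
{\bf Discussion.}

\medskip\noindent
1. \emph{The strength of the reliability constraint.} The bound (\ref{strong}) involves neither the sequence nor the numbers of states. Thus, a system with a fixed $\lambda$ that obeys (\ref{rel}) for all inputs cannot profit from the compressibility of $u^n$. This does not conflict with the LZ--based schemes of \cite{M21}, whose expansion factor varies with the input. For $\rlz(u^n)$ to matter at a fixed $\lambda$, one should ask only that
\begin{equation}
\label{weak}
\frac1n\sum_{i=1}^n\Pr\{V_i\ne u_i\}\le\er
\end{equation}
when the system is run on the given $u^n$ from its initial states.

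\medskip\noindent
2. \emph{The role of $\qe$.} If (\ref{rel}) is replaced by (\ref{weak}), then (\ref{merhav}) cannot hold for unrestricted $\qe$. Take $k=m=1$, a noiseless main channel on $\calU$, and a decoder that copies its input. Let $Q_{\rm W}$ erase each symbol with probability $\eta$, so that $\lambda\Cs=\eta\log\alpha$. Let $u^n$ be a prefix of the concatenation of all non--empty strings in order of length. These strings are its phrases, so $n\le c(1+\log_\alpha c)$, and in view of (\ref{lzbound}), $\rlz(u^n)\to\log\alpha$. As $n\to\infty$ along powers of 2, we also have $\zeta_n(1,1)\to0$. The right--hand side of (\ref{merhav}) therefore tends to $\log\alpha-\Delta(\er)-\es$.

Now let the encoder be a counter with $n$ states that ignores its input and emits $u^n$ cyclically. It leaks nothing, and no errors occur on $u^n$. It violates (\ref{merhav}) for small $\eta,\er,\es$ and large $n$.

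\medskip\noindent
3. \emph{The range of $\er$.} In the same example, let the encoder instead emit independent uniform symbols. It leaks nothing, and it satisfies (\ref{rel}) for any $\er\in(1-1/\alpha,1]$. For such $\er$ we have $\Delta(\er)<\log\alpha$, so (\ref{merhav}) fails for small $\eta,\es$ and large $n$.

\medskip
The next theorem shows that the example in comment 2 depends on the encoder growing with $n$.

\begin{theorem}
\label{thm2}
Fix $u^n$. Suppose that a system as in Section \ref{setting} satisfies (\ref{weak}), with $\er\le1-1/\alpha$, and satisfies (\ref{sec}) at the single length $t=n$. Then
\begin{equation}
\label{indiv}
\lambda\Cs\ge\rlz(u^n)-\Delta(\er)-\es-\delta_n(\alpha^{2k}\qe^2\qd).
\end{equation}
In particular, (\ref{merhav}) holds under these assumptions whenever $n$ exceeds a threshold that depends only on $\alpha$, $k$, $\qe$ and $\qd$.
\end{theorem}

For machines of a fixed size, the redundancy in (\ref{indiv}) is $O(\log\log n/\log n)$, whereas $\zeta_n(\qd,k)$ is at least of order $1/\sqrt{\log n}$. We do not revisit the achievability schemes of \cite{M21} or its bound on local randomness.

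\section{Side Information at the Decoder}
\label{si}

In the extended model of \cite[Section 4]{M21}, the maps $P,h,f,g$ may also depend on the current chunk of a second individual sequence, $w_1,w_2,\ldots$. The wiretapper receives a copy $\dot W_1,\dot W_2,\ldots$ of this sequence through a separate memoryless channel. Security now means that, for all sufficiently large $t$,
\begin{equation}
\label{sec2}
\max_\mu I_\mu(U^t;Z^{\lambda t}|\dot W^t)\le t\es,
\end{equation}
where $\mu$ ranges over all distributions of $(U^t,W^t)$.

Parse the sequence of pairs $(u_i,w_i)$, $1\le i\le n$, incrementally. Let $w(1),w(2),\ldots$ be the different $w$--components of the phrases, and let $\nu_l$ be the number of distinct phrases whose $w$--component is $w(l)$. The conditional LZ complexity is
\[
\rlz(u^n|w^n)=\frac1n\sum_l\nu_l\log\nu_l.
\]

\begin{theorem}
\label{thm3}
Fix $u^n$ and $w^n$, and let $\er\le1-1/\alpha$. Suppose that (\ref{sec2}) holds, and that (\ref{rel}) holds for every input chunk and every pair of states when the side information chunk is $w^k$. Then
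\[
\lambda\Cs\ge\log\alpha-\Delta(\er)-\es\ge\rlz(u^n|w^n)-\Delta(\er)-\es.
\]
\end{theorem}

This is Theorem 3 of \cite{M21} with its redundancy term removed.

\section{Proofs}
\label{proofs}

Besides the basic properties of entropy, we use Fano's inequality \cite{CT06} in its per--symbol form. If $A^l$ and $B^l$ are random vectors in $\calU^l$ and $p=\frac1l\sum_i\Pr\{A_i\ne B_i\}$, then
\begin{equation}
\label{fano}
H(A^l|B^l)\le\sum_{i=1}^lH(A_i|B_i)\le\sum_{i=1}^l\Delta(\Pr\{A_i\ne B_i\})\le l\Delta(p).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
\label{proof1}

\emph{Step 1: the channel.} Let $t$ be a length at which (\ref{sec}) holds, let $T=\lambda t$, and feed the system with any random $U^t$. Given $(U^t,X^T)$, the pairs $(Y_i,Z_i)$ are independent, and the law of the $i$-th pair depends only on $X_i$. Hence
\begin{align*}
I(U^t;Y^T|Z^T)&\le H(Y^T|Z^T)-H(Y^T|Z^T,X^T,U^t)\\
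&\le\sum_{i=1}^T[H(Y_i|Z_i)-H(Y_i|Z_i,X_i)]\le T\Cs.
\end{align*}
Since $H(U^t)=I(U^t;Z^T)+I(U^t;Y^T|Z^T)+H(U^t|Y^T,Z^T)$, we obtain
\begin{equation}
\label{wiretap}
H(U^t)\le t\es+t\lambda\Cs+H(U^t|Y^T).
\end{equation}

\medskip\noindent
\emph{Step 2: the source.} Take $U^t$ uniform on $\calU^t$, so that $H(U^t)=t\log\alpha$. Conditioning on $U^t$ and on the channel outputs that precede a given chunk fixes that chunk and both current states. Thus (\ref{rel}) applies to every chunk, and the average symbol error probability is at most $\er$. As $V^t$ is a function of $Y^T$, (\ref{fano}) gives $H(U^t|Y^T)\le t\Delta(\er)$. Substituting in (\ref{wiretap}) and dividing by $t$ proves (\ref{strong}).

\medskip\noindent
\emph{Step 3: the phrases.} Let $L_1,\ldots,L_c$ be the phrase lengths of $u^n$. For an integer $K\ge1$, put $\theta=2^{-1/K}$. By convexity, $2^{-x}\le1-x/2$ on $[0,1]$, so $1/(1-\theta)\le2K$. Apart from the last phrase, at most $\alpha^l$ phrases have length $l$. By the arithmetic--geometric mean inequality,
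\[
c\left(\frac\theta\alpha\right)^{n/c}\le\sum_{j=1}^c\left(\frac\theta\alpha\right)^{L_j}\le1+\sum_{l\ge1}\theta^l\le2K.
\]
Taking logarithms,
\begin{equation}
\label{count}
c\log c\le n\log\alpha+\frac nK+c\log(2K).
\end{equation}
For $K=1$ this gives $c\log c\le n(\log\alpha+2)$. Adding $c\log(n/c)\le n$, we get
\begin{equation}
\label{cn}
\frac cn\le\frac{\log\alpha+3}{\log n}.
\end{equation}
Dividing (\ref{count}) by $n$ and using (\ref{cn}) proves that $\rlz(u^n)\le\log\alpha+\delta_n(1)$.

Finally, $\log(2K)\le K$ and $\log\alpha+3\le(\log\alpha+1)^2$. So at $K=k\ell$, the two terms in the definition of $\delta_n(1)$ are at most the first two terms in (\ref{zeta}). This proves (\ref{lzbound}), and (\ref{merhav}) follows from (\ref{strong}) and (\ref{lzbound}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

We keep Step 1 and adapt Steps 2 and 3.

\medskip\noindent
\emph{Classes of phrases.} Write the $j$-th phrase of $u^n$ as $a_jd_jb_j$, where the \emph{core} $d_j$ consists of the chunks lying wholly inside the phrase, and $a_j,b_j$ are shorter than $k$. This is possible also when the core is empty, since the phrase then meets at most two chunks, each in fewer than $k$ symbols. Let $s_j$ and $s_j'$ be the states in which the encoder enters and leaves $d_j$ when it is run on $u^n$. For an empty core, set both equal to the initial state. The \emph{label} $(a_j,b_j,s_j,s_j')$ takes at most $r=\alpha^{2k}\qe^2$ values.

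Partition the indices $1,\ldots,c-1$ into classes according to phrase length and label, and let $\{c\}$ be one more class. Let $c_j$ be the size of the class of $j$. Within a class, the cores are distinct and have a common length.

With $K$ and $\theta$ as in Step 3, a class of phrases of length $l$ contributes exactly $\theta^l$ to $\sum_j\theta^{L_j}/c_j$. Therefore
\[
c\Big(\theta^n\Big/\prod_jc_j\Big)^{1/c}\le\sum_{j=1}^c\frac{\theta^{L_j}}{c_j}\le1+r\sum_{l\ge1}\theta^l\le2Kr,
\]
that is,
\begin{equation}
\label{count2}
c\log c\le\sum_{j=1}^c\log c_j+\frac nK+c\log(2Kr).
\end{equation}

\medskip\noindent
\emph{The source.} Form $U^n$ from $u^n$ by replacing each core $d_j$, independently, by a core $D_j$ drawn uniformly from the class of $j$. All other symbols are unchanged. Then
\begin{equation}
\label{ent}
H(U^n)=\sum_{j=1}^c\log c_j.
\end{equation}
Every possible value of $D_j$ drives the encoder from $s_j$ to $s_j'$, and the chunks outside the cores are unchanged. By induction on $j$, the encoder enters each non--empty $D_j$ in state $s_j$, whatever the draws. Let $Y^{(j)}$ be the main channel output corresponding to the chunks of $D_j$. Then
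\begin{equation}
\label{split}
H(U^n|Y^{\lambda n})\le\sum_{j=1}^cH(D_j|Y^{(j)}),
\end{equation}
where empty cores contribute zero.

Fix a class $\calC$ whose cores have length $l_\calC>0$. Run the system on the \emph{original} sequence $u^n$, and draw $J$ uniformly from $\calC$, independently of this run. Let $\bar Y$ and $\bar V$ be the main channel output and the reconstruction corresponding to core number $J$, and let $\bar S$ be the decoder state at its beginning. For each $j\in\calC$, the pairs $(D_j,Y^{(j)})$ and $(d_J,\bar Y)$ have the same law: in both, a uniformly chosen core of $\calC$ is encoded from the common entry state and sent over the channel. Also, $\bar V$ is a function of $(\bar Y,\bar S)$. By (\ref{fano}),
\[
H(D_j|Y^{(j)})=H(d_J|\bar Y)\le H(\bar S)+H(d_J|\bar V)\le\log\qd+l_\calC\Delta(p_\calC),
\]
where $p_\calC$ is the average of $\Pr\{V_i\ne u_i\}$, in the run on $u^n$, over the $|\calC|\,l_\calC$ positions occupied by the cores of $\calC$.

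These sets of positions, together with the set of positions outside all cores, partition $\{1,\ldots,n\}$. Since $\Delta$ is non--negative and concave, and increasing on $[0,\er]$, (\ref{weak}) gives $\sum_\calC|\calC|\,l_\calC\Delta(p_\calC)\le n\Delta(\er)$. So (\ref{split}) yields
\[
H(U^n|Y^{\lambda n})\le c\log\qd+n\Delta(\er).
\]

\medskip\noindent
\emph{Conclusion.} Insert the last bound and (\ref{ent}) into (\ref{wiretap}) with $t=n$, and combine with (\ref{count2}):
\[
\rlz(u^n)\le\lambda\Cs+\es+\Delta(\er)+\frac1K+\frac cn\log(2Kr\qd).
\]
Using (\ref{cn}) and minimizing over $K$ proves (\ref{indiv}).

For the last assertion, the choice $K=\lceil\log n\rceil$ shows that $\delta_n(r\qd)=O(\log\log n/\log n)$, with a constant that depends only on $\alpha,k,\qe,\qd$. On the other hand, the arithmetic--geometric mean inequality, applied to the first two terms in (\ref{zeta}), gives $\zeta_n(\qd,k)\ge2(\log\alpha+1)/\sqrt{\log n}$. Hence $\delta_n(r\qd)\le\zeta_n(\qd,k)$ for all $n$ beyond a threshold that depends only on these four parameters. \hfill$\Box$

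\subsection{Proof of Theorem \ref{thm3}}

Set every side information chunk equal to $w^k$. The result is a system as in Section \ref{setting} that satisfies (\ref{rel}). Since $W^t$ is now deterministic, $\dot W^t$ is independent of $(U^t,Z^{\lambda t})$, and so (\ref{sec2}) implies (\ref{sec}). The first inequality is therefore (\ref{strong}).

For the second, the $\nu_l$ distinct phrases that share $w(l)$ have distinct $u$--components of length $|w(l)|$. Thus $\nu_l\le\alpha^{|w(l)|}$, and
\[
\sum_l\nu_l\log\nu_l\le\sum_l\nu_l|w(l)|\log\alpha\le n\log\alpha.
\]
Hence $\rlz(u^n|w^n)\le\log\alpha$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Wyner75} A.~D.~Wyner, ``The wire--tap channel,'' \emph{Bell Syst.\ Tech.\ J.}, vol.~54, pp.~1355--1387, 1975.

\bibitem{CK78} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~24, pp.~339--348, 1978.

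\bibitem{BTV12} M.~Bellare, S.~Tessaro, and A.~Vardy, ``Semantic security for the wiretap channel,'' \emph{Proc.\ CRYPTO 2012}, pp.~294--311.

\bibitem{BB11} M.~Bloch and J.~Barros, \emph{Physical--Layer Security}, Cambridge University Press, 2011.

\bibitem{Ziv78} J.~Ziv, ``Coding theorems for individual sequences,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~24, pp.~405--412, 1978.

\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable--rate coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~24, pp.~530--536, 1978.

\bibitem{M13} N.~Merhav, ``Perfectly secure encryption of individual sequences,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~59, pp.~1302--1310, 2013; arXiv:1112.2262.

\bibitem{M24} N.~Merhav, ``Refinements and extensions of Ziv's model of perfect secrecy for individual sequences,'' arXiv:2405.05752, 2024.

\bibitem{M25} N.~Merhav, ``Universal encryption of individual sequences under maximal leakage,'' arXiv:2504.21321, 2025.

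\bibitem{M21} N.~Merhav, ``Encoding individual source sequences for the wiretap channel,'' \emph{Entropy}, vol.~23, no.~12, article 1694, 2021; arXiv:2112.08099.

\bibitem{M26} N.~Merhav, ``Fano's inequality and channel capacity in the individual--sequence regime,'' arXiv:2611.06182, 2026.

\bibitem{LZ76} A.~Lempel and J.~Ziv, ``On the complexity of finite sequences,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~22, pp.~75--81, 1976.

\bibitem{CT06} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\end{thebibliography}
\end{document}
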